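# How Hard Is It to Certify the Economic Security of Multi-Target EIP-1559?

Claude

*Autonomous unpublished manuscript*

## Abstract

Several rollups price gas with an exponential EIP-1559 rule that keeps one backlog for each of $k$ gas targets. Berger, Felten and Fritsch call such a rule *economically secure* if every way of using a given amount of gas in a given window is expensive. They find the cheapest way for $k=1$ and approximate it for $k=2$. We ask how the difficulty of this problem depends on $k$. Throughout, the backlogs start empty, which is the worst case for security.

For every $k$, the minimum revenue satisfies an exact recursion in only two variables, the number of rounds and the amount of gas. We derive an algorithm that either certifies that the minimum exceeds a given budget or approximates it within $1+\varepsilon$. Its running time is polynomial in the input length, in $1/\varepsilon$, and in the smaller of the window length and the ratio of the gas limit to the lowest target. Deciding economic security exactly is coNP-hard when $k$ is part of the input.

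For two targets, when the lower one adjusts slowly enough and average usage is at least that target, we show that periodic pulses are optimal up to a small explicit error. On the Robinhood Chain example of Berger et al., this narrows the uncertainty about the minimum from 6.3% (about 57 ETH) to less than 0.0003 ETH.

## 1 Introduction

An EIP-1559-style mechanism raises the price of gas when usage is above a target and lowers it otherwise, down to a floor. A chain that must protect several resources on different time scales can use several targets at once. Each target has its own backlog of excess gas, and each backlog contributes an exponential factor to the price. Robinhood Chain uses two targets [4], and Arbitrum One uses six [6].

Berger, Felten and Fritsch [4] propose calibrating these mechanisms against an adversary. The designer fixes a window, an unsafe amount of gas and a budget, and requires that every way of using that gas costs at least the budget. Checking this requirement means minimizing fee revenue over all distributions of the gas.

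With one target, they show that some cheapest distribution is a non-decreasing staircase. With two targets this fails, and they prove instead that staircases are approximately optimal. Their factor is determined by the mechanism's parameters, and amounts to 6.3% in their running example. They do not treat three or more targets.

There are two obstacles to going further. All gas in a round is charged at the price set before that round, which rewards bursts and makes the problem non-convex. Moreover, the state of the mechanism has $k$ coordinates, so the obvious dynamic program is exponential in $k$. This suggests the following question.

> Does each additional target make it harder to certify that the mechanism is secure?

### 1.1 Our Contributions

We work in the model of [4] with $k$ targets and initially empty backlogs. The window has $n$ rounds, the gas limit is $L$, and the lowest target is $T_1$.

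**The Backlogs Need Not Be Tracked.** Every usage sequence can be cut at a point where its first part multiplies all later prices by one common factor. That factor depends only on the length and total gas of the first part. We obtain an exact recursion with a two-dimensional state, for every $k$ and all parameters (Theorem 3.1).

**Approximate Certification Is Tractable.** Given a budget, we either certify that the minimum revenue exceeds it or find a strategy within $1+\varepsilon$ of the minimum (Theorem 4.1). The time is polynomial in the input length, $1/\varepsilon$ and $\min\{n,L/T_1\}$. For bounded $L/T_1$ it is therefore polynomial in both $k$ and $\log n$.

**Exact Certification Is Hard.** When $k$ is part of the input, deciding economic security is coNP-hard (Theorem 5.1). This holds even if $n$ is written in unary and the price can barely move in one round. Thus the error $\varepsilon$ cannot be removed unless P = NP.

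**Pulses Are Nearly Optimal for Two Targets.** Suppose the lower target adjusts slowly, in a sense given by two explicit inequalities, and average usage is at least that target. We show that a periodic strategy is optimal up to a relative error quadratic in the slow backlog's weight, plus an additive term independent of the window (Theorem 6.1). In the running example of [4], this strategy repeats $(180,0,0)$ Mgas where a staircase repeats $(60,60,60)$.

### 1.2 Structure of the Paper

Section 2 defines the model. Section 3 proves the recursion, and Section 4 turns it into an approximation scheme. Section 5 proves hardness. Section 6 treats two targets and can be read directly after Section 2. Auxiliary notation introduced in Sections 4–6 is local to its section.

### 1.3 Related Work

The closest work is [4], from which we take the model, the security notion and the running example. Our Lemma 3 borrows its device of ranking gas units by arrival, and our Lemma 6 adapts its shifting arguments. Other studies of EIP-1559 concern incentives [12], dynamics [10], welfare [2] and basefee manipulation [1]. Bar-On and Mansour [3] study when to buy gas under randomly evolving prices. We know of no earlier approximation scheme or hardness result for minimum revenue under several targets.

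Each backlog is a Lindley queue [11]. Stationary distributions of ordered parallel queues are studied by Kella and Boxma [9]. Our cut is related to the decomposition of a walk along its convex minorant, as in Spitzer [14], and to the factorization of Lyndon words [5]. What is specific to this paper is that fee revenue factors across the cut.

Sparsifying a monotone dynamic program is a standard technique; see van Hoesel and Wagelmans [15] and Halman et al. [7]. Encoding Subset Sum by a concave quadratic goes back to Sahni [13]. Our reduction shows how to make a pricing mechanism produce that quadratic.

## 2 Preliminaries

A *sequence* of length $m$ is a vector $G=(g_1,\dots,g_m)\in\{0,\dots,L\}^m$. We write $C_i=g_1+\dots+g_i$, call $|G|=C_m$ its *gas*, and call $|G|/m$ its *average*. Concatenation is written $GG'$, and $[z]_+=\max\{z,0\}$.

### 2.1 The Multi-Target Mechanism

A mechanism has integer targets $0<T_1<\dots<T_k<L$ and adjustment rates $A_1,\dots,A_k>0$. The *weight* of target $j$ is $a_j=1/(A_jT_j)$. Prices are measured in units of the minimum price. Backlogs and prices are given by

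$$
z^j_1=0,\qquad z^j_{i+1}=[z^j_i+g_i-T_j]_+,\qquad p_i=\exp\Big(\sum_j a_jz^j_i\Big).
$$

Unrolling the recursion gives

$$
z^j_{i+1}=\max_{0\le s\le i}\{C_i-C_s-(i-s)T_j\}.\tag{1}
$$

The *revenue* of $G$ is $\mathrm{Rev}(G)=\sum_i p_ig_i$, and its *ending price* is $\pi(G)=p_{m+1}$. Both always refer to running $G$ from empty backlogs. Define

$$
\phi(u)=\sum_j a_j[u-T_j]_+,\qquad M(s,y)=e^{s\phi(y/s)}.
$$

The largest relative price increase in one round is $\tau=e^{\phi(L)}-1$.

### 2.2 Economic Security

Let $R(m,x)$ be the least revenue of a sequence of length $m$ and gas $x$, with $R(m,x)=\infty$ if $x>mL$. Fix a window length $n$ and a positive integer amount of gas $N\le nL$. A *feasible strategy* is a sequence of length $n$ and gas $N$, and $\mathrm{OPT}=R(n,N)$. The mechanism is *$B$-economically secure* if $\mathrm{OPT}\ge B$. In computational statements, all inputs are rational and written in binary unless stated otherwise.

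**Observation 1.** Every price is non-decreasing in every $g_i$ and in the initial backlogs. Hence $\mathrm{OPT}$ also bounds from below the fees for using at least $N$ gas in $n$ rounds from any initial state.

**Example 1.** The running example of [4] has one-second rounds, a minimum price of $0.02$ gwei, and

$$
L=192\text{ Mgas},\quad T_1=10\text{ Mgas},\quad T_2=60\text{ Mgas},\quad A_1=86{,}400,\quad A_2=12.
$$

Its window has $n=2{,}592{,}000$ rounds and average usage $N/n=11$ Mgas.

## 3 An Exact Recursion for Any Number of Targets

**Definition 1.** A sequence of length $m$ and gas $x$ is *front-loaded* if $C_i\ge ix/m$ for all $i$. Let $F(m,x)$ be the least revenue of such a sequence, or $\infty$ if there is none.

**Theorem 3.1.** For every mechanism, $F(1,x)=R(1,x)=x$ for $0\le x\le L$. For $m\ge2$,

$$
F(m,x)=\min_{\substack{1\le s<m\\ sx/m\le y\le x}}\big\{F(s,y)+M(s,y)\,F(m-s,x-y)\big\},
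$$

$$
R(m,x)=\min_{\substack{1\le s<m\\ 0\le y\le x}}\big\{F(s,y)+M(s,y)\,R(m-s,x-y)\big\},
$$

where $s$ and $y$ are integers. Given the table of $M$, an optimal strategy can therefore be found with $O(n^2N^2)$ arithmetic operations and comparisons of reals, whatever the value of $k$.

The idea is to cut after a prefix of lowest average $u$. Backlogs with targets at least $u$ are empty at the cut. The others are never truncated at zero between the cut and the last round. For either kind, the prefix only adds a constant to the backlog.

**Lemma 1.** Let $G$ have length $s$ and gas $y$, and let $G'$ be any sequence.

1. $\mathrm{Rev}(GG')\le\mathrm{Rev}(G)+\pi(G)\mathrm{Rev}(G')$.
2. If $G$ is front-loaded, then $\pi(G)=M(s,y)$.
3. If $G$ is front-loaded and every nonempty proper prefix of $G'$ has average at least $y/s$, then part 1 holds with equality.

*Proof.* Raising an initial backlog by $z$ raises each of its later values by at most $z$. This proves part 1.

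Put $u=y/s$. If $G$ is front-loaded, then $C_s-C_t\le(s-t)u$ for $0\le t\le s$, with equality at $t=0$ and $t=s$. By (1), $z^j_{s+1}=s[u-T_j]_+$, which proves part 2.

For part 3, consider target $j$. If $T_j\ge u$, its backlog is empty after $G$. If $T_j<u$, every proper prefix of $G'$ of length $i$ has gas at least $iT_j$. The backlog is then not truncated before the last round of $G'$, whatever its initial value. In both cases, running $G$ first adds exactly $z^j_{s+1}$ to the backlog at the start of each round of $G'$. So each price in $G'$ is multiplied by $\pi(G)$. ∎

**Lemma 2.** Let $G$ have length $m\ge2$, and let $s$ minimize $C_s/s$ over $1\le s<m$. Write $u=C_s/s$ and $G=G_1G_2$, where $G_1$ has length $s$. Then $G_1$ is front-loaded, every nonempty proper prefix of $G_2$ has average at least $u$, and

$$
\mathrm{Rev}(G)=\mathrm{Rev}(G_1)+M(s,C_s)\,\mathrm{Rev}(G_2).
$$

If $G$ is front-loaded, then $u\ge|G|/m$ and $G_2$ is front-loaded.

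*Proof.* We have $C_i\ge iu$ for all $i<m$, with equality at $s$. This gives the first two claims, and Lemma 1 gives the identity. If $G$ is front-loaded, then $u\ge|G|/m$ by definition, so $G_2$ has average at most $u$. Its proper prefixes have average at least $u$, so it is front-loaded. ∎

*Proof of Theorem 3.1.* Applying Lemma 2 to a minimizer shows that each left side is at least the corresponding right side.

Conversely, take a finite term on the right and concatenate minimizers for its two parts. Lemma 1 bounds the revenue of the concatenation by that term. For $F$ we must also check that the concatenation is front-loaded. Its cumulative gas lies on or above the broken line through $(0,0)$, $(s,y)$ and $(m,x)$. Since $y\ge sx/m$, this broken line lies on or above the chord from $(0,0)$ to $(m,x)$.

There are $O(nN)$ table entries, and each is a minimum of $O(nN)$ terms. ∎

Applying Lemma 2 repeatedly to the second part gives a decomposition that we will need later.

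**Corollary 1.** Every sequence of length $n$ can be written as $G=G^1\cdots G^r(g_n)$, where the blocks $G^b$ are front-loaded, with lengths $s_b$ and averages $u_1\le\dots\le u_r$. With $Y_b=\sum_{c\le b}s_c\phi(u_c)$,

$$
\mathrm{Rev}(G)=\sum_{b=1}^r e^{Y_{b-1}}\mathrm{Rev}(G^b)+e^{Y_r}g_n.\tag{2}
$$

## 4 Computing the Minimum Revenue to Any Accuracy

**Theorem 4.1.** There is a deterministic algorithm that receives a mechanism, $n$, $N$, a budget $B\ge1$ and $\varepsilon\in(0,1]$, and does one of the following:

1. It correctly reports that $\mathrm{OPT}>B$.
2. It returns a feasible strategy $G$ and a number $Z$ with $\mathrm{Rev}(G)\le Z\le(1+\varepsilon)\mathrm{OPT}$.

Its running time is polynomial in the input length, $1/\varepsilon$ and $\min\{n,L/T_1\}$. The strategy is returned as a description from which any $g_i$ can be computed within the same time bound.

In particular, the algorithm certifies security whenever $\mathrm{OPT}\ge(1+\varepsilon)B$. It finds an affordable attack whenever $\mathrm{OPT}<B/(1+\varepsilon)$.

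We first sparsify the recursion, which handles short windows. We then show that bursts matter only in a short final part of a long window. The rest of the window is handled by linear programming.

### 4.1 Short Windows

To *trim* a sequence to gas $x\le|G|$, replace every $C_i$ by $\min\{C_i,x\}$. Trimming does not increase revenue, and it keeps a front-loaded sequence front-loaded. Thus $F$ and $R$ are non-decreasing in their second argument, as is $M$.

A list of sequences of length $m$ is *$\eta$-good for $R$ with budget $B$* if the following holds. For every $x$ with $R(m,x)\le B$, the list contains a sequence with gas at least $x$ and revenue at most $e^\eta R(m,x)$. Good lists for $F$ are defined in the same way and must consist of front-loaded sequences.

**Proposition 1.** Given $n_0$, one can compute $\varepsilon$-good lists for $R$ with budget $B$, for all lengths $m\le n_0$, in time polynomial in $n_0$, $1/\varepsilon$ and the input length.

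*Proof.* Let $\delta=\varepsilon/n_0$. By induction on $m$ we build $m\delta$-good lists for both $F$ and $R$. Put $\eta=(m-1)\delta$ and consider $F$ first.

We define *candidates* for each amount of gas $x$. If $m=1$, the only candidate is $(x)$, provided $x\le L$. Otherwise, take any $1\le s<m$ and any $G_1,G_2$ from the $F$-lists of lengths $s$ and $m-s$. Set

$$
y=\max\{\lceil sx/m\rceil,\ x-|G_2|\}.
$$

If $y\le|G_1|$, trim $G_1$ to $y$, trim $G_2$ to $x-y$, and concatenate them. The result is a front-loaded candidate with gas $x$.

If $F(m,x)\le B$, then some candidate has revenue at most $e^\eta F(m,x)$. This is clear for $m=1$. For $m\ge2$, let $(s,y^*)$ attain the minimum in Theorem 3.1. Both $F(s,y^*)$ and $F(m-s,x-y^*)$ are at most $B$, so we may take the list elements $G_1,G_2$ that approximate them. Then $y\le y^*\le|G_1|$, so $M(s,y)\le M(s,y^*)$, and Lemma 1 gives the bound.

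Now consider each threshold $c=e^{i\delta}\le eB$, where $i\ge0$ is an integer. Say that $x$ *passes* if it has a candidate of revenue at most $c$. The value $0$ passes and $mL+1$ does not. Bisection therefore finds an $x$ that passes while $x+1$ does not. Store a candidate witnessing that $x$ passes. Also store the zero sequence.

Suppose $x'\ge1$ and $F(m,x')\le B$. Since $F(m,x')\ge1$, there is a threshold $c$ with

$$
e^\eta F(m,x')\le c\le e^{\eta+\delta}F(m,x').
$$

At this threshold every value up to $x'$ passes, because $F(m,\cdot)$ is non-decreasing. Hence the stored sequence has gas at least $x'$, and the list is $m\delta$-good.

For $R$, take $G_2$ from the $R$-list and use $y=[x-|G_2|]_+$. The argument is otherwise the same. Every list has $O(n_0(1+\ln B)/\varepsilon)$ entries, which gives the time bound. ∎

### 4.2 Long Windows

Put

$$
\Lambda=\ln B,\qquad \xi=\varepsilon T_1/L,\qquad n_0=\min\{n,\lfloor\Lambda/\xi\rfloor+1\}.
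$$

Let $u^*$ be the largest integer in $[0,L]$ with $\phi(u^*)\le\xi$. Note that $u^*\ge T_1$.

A *fluid schedule* of integer length $s\ge0$ is a piecewise constant function $u:[0,s]\to[0,u^*]$. Its gas is $\int_0^su$. For $K\ge0$, define

$$
Y(t)=\int_0^t\phi(u(t'))\,dt',\qquad \mathrm{Cost}(u,K)=\int_0^su(t)e^{Y(t)}\,dt+Ke^{Y(s)}.
$$

The number $K$ stands for the revenue of a sequence that follows the schedule.

**Lemma 3.** If $G$ is front-loaded with length $s$ and average $u$, and $\phi(u)\le\xi$, then

$$
\int_0^sue^{t\phi(u)}\,dt\le e^\varepsilon\,\mathrm{Rev}(G).
$$

*Proof.* If $u\le T_1$, the integral equals $|G|\le\mathrm{Rev}(G)$. Otherwise put $\kappa=\phi(u)/u$, so that $\kappa L\le\varepsilon$. Since $i\le C_i/u$, equation (1) gives $z^j_{i+1}\ge C_i[1-T_j/u]_+$. Hence $p_{i+1}\ge e^{\kappa C_i}$, and

$$
\mathrm{Rev}(G)\ge\sum_ig_ie^{\kappa C_{i-1}}\ge\int_0^{su}e^{\kappa(c-L)}\,dc\ge e^{-\varepsilon}\int_0^sue^{t\phi(u)}\,dt.\qquad∎
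$$

**Proposition 2.** Suppose $\mathrm{OPT}\le B$. Then there are a sequence $G'$ of length $m$, with $1\le m\le n_0$, and a fluid schedule $u$ of length $n-m$ and gas $N-|G'|$, such that

$$
Y(n-m)\le\Lambda\qquad\text{and}\qquad\mathrm{Cost}(u,\mathrm{Rev}(G'))\le e^\varepsilon\,\mathrm{OPT}.
$$

*Proof.* Take an optimal strategy. Moving its trailing idle rounds to the front preserves revenue, so we may assume $g_n\ge1$. Decompose it as in Corollary 1. By (2), $Y_r\le\Lambda$.

The blocks with $\phi(u_b)\le\xi$ form an initial segment. Replace each of them by the constant rate $u_b$. By Lemma 3, this increases its term in (2) by a factor of at most $e^\varepsilon$, and it leaves every $Y_b$ unchanged.

The last few of these rates may exceed $u^*$. If so, they lie in $(u^*,u^*+1)$. Together they have an integer length $s$ and gas $su^*+s'$, for an integer $0<s'<s$. Replace them by rate $u^*$ for time $s-s'$, followed by rate $u^*+1$ for time $s'$. If there are no such rates, set $s'=0$.

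This replacement does not increase the cost. The targets are integers, so $\phi(u)=\lambda u-\theta$ on $[u^*,u^*+1]$ for some $\lambda,\theta>0$. The replacement therefore preserves $Y$ at both ends of the interval and can only lower it in between. Over that interval,

$$
\int ue^Y=\frac1\lambda\Big(e^{Y_{\rm end}}-e^{Y_{\rm start}}+\theta\int e^Y\Big).
$$

Let $u$ be the part with rates at most $u^*$. Let $G'$ consist of $s'$ rounds of usage $u^*+1$, then the blocks that were not replaced, then $g_n$. A round of usage $u^*+1$ costs no more than a unit of time at that rate, and has the same multiplier $e^{\phi(u^*+1)}$. Parts 1 and 2 of Lemma 1 now give the cost bound.

Finally, each of the first $m-1$ rounds of $G'$ belongs to a block or stretch whose rate has $\phi>\xi$. Thus $(m-1)\xi\le Y_r\le\Lambda$. ∎

**Lemma 4.** Let $u$ be a fluid schedule with integer gas. Define $G$ by $C_i=\lceil\int_0^iu\rceil$. Then $G$ has the same length and gas as $u$, and for every sequence $G'$,

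$$
\mathrm{Rev}(GG')\le e^\varepsilon\,\mathrm{Cost}(u,\mathrm{Rev}(G')).
$$

*Proof.* Since $u^*$ is an integer, $0\le g_i\le u^*$. Backlogs with $T_j\ge u^*$ therefore stay empty. For the others, (1) gives $z^j_{i+1}\le1+\int_0^i[u-T_j]_+$. Their total weight is at most $\phi(u^*)\le\varepsilon$, so $p_{i+1}\le e^{\varepsilon+Y(i)}$.

We have $C_i\ge\int_0^iu$, with equality at both ends, and $Y$ is non-decreasing. Summation by parts gives

$$
\sum_ig_ie^{Y(i-1)}\le\sum_ie^{Y(i-1)}\int_{i-1}^iu\le\int ue^Y.
$$

Part 1 of Lemma 1 completes the proof. ∎

*Proof of Theorem 4.1.* Compute the lists of Proposition 1 with budget $3B$, and trim to $N$ every entry whose gas exceeds $N$. Let $\mathcal U$ consist of $0$, $u^*$ and the targets below $u^*$.

For every listed sequence $G''$, of length $m$ say, and every integer $1\le r\le\Lambda/\varepsilon+1$, solve the following linear program. Its variables are $t_{b,u}\ge0$, for $1\le b\le r$ and $u\in\mathcal U$.

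$$
\begin{aligned}
\text{minimize}\quad&\sum_{b,u}e^{b\varepsilon}u\,t_{b,u}+e^{r\varepsilon}\mathrm{Rev}(G'')\\
\text{subject to}\quad&\sum_{b,u}t_{b,u}=n-m,\qquad\sum_{b,u}u\,t_{b,u}=N-|G''|,\\
&\sum_u\phi(u)\,t_{b,u}\le\varepsilon\quad\text{for every }b.
\end{aligned}
$$

A solution defines a fluid schedule: in stage $b=1,\dots,r$, run each rate $u$ for time $t_{b,u}$. During stage $b$ we have $Y\le b\varepsilon$, so the objective bounds the cost from above. Let $Z$ be $e^\varepsilon$ times the least value of any of these programs, or $\infty$ if none is feasible. If $Z$ is finite, Lemma 4 gives a feasible strategy of revenue at most $Z$.

Suppose $\mathrm{OPT}\le B$, and take $u$ and $G'$ from Proposition 2. Then $\mathrm{Rev}(G')\le3B$. So some listed $G''$ of the same length has $|G''|\ge|G'|$ and $\mathrm{Rev}(G'')\le e^\varepsilon\mathrm{Rev}(G')$. Scale $u$ down to gas $N-|G''|$, which increases neither $Y$ nor the cost.

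Put $r=\lfloor Y(n-m)/\varepsilon\rfloor+1$, and assign time $t$ to stage $b$ when $(b-1)\varepsilon\le Y(t)<b\varepsilon$. Within each stage, replace every rate by a mixture of its two neighbors in $\mathcal U$. Since $\phi$ is affine between neighbors, this preserves time, gas and the integral of $\phi$. We obtain a feasible solution of value at most $e^\varepsilon\mathrm{Cost}(u,\mathrm{Rev}(G''))$. Altogether, $Z\le e^{4\varepsilon}\mathrm{OPT}$.

Thus, if $Z>e^{4\varepsilon}B$, we may report $\mathrm{OPT}>B$. Otherwise $Z\le e^{4\varepsilon}\mathrm{OPT}$, whether or not $\mathrm{OPT}\le B$.

It remains to address precision. Exponentials enter the tests and objectives only through sums of non-negative terms, and the constraints of the programs are rational. All thresholds are $O(B)$, so a candidate with a much larger term can be discarded by inspecting its exponent. Evaluating the remaining quantities to relative accuracy $O(\varepsilon/n_0)$ takes polynomially many bits. It changes the total loss to $e^{O(\varepsilon)}$, since the bisection does not require its test to be monotone. Dividing $\varepsilon$ by a constant finishes the proof. ∎

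## 5 Exact Certification Is Hard

**Theorem 5.1.** When the number of targets is part of the input, deciding whether $\mathrm{OPT}\ge B$ is coNP-hard. This holds even if $n$ is written in unary, $A_1>\dots>A_k$, and $\tau<10^{-9}$.

The ordering of the adjustment rates is the one assumed in [4] and used on Arbitrum One [6]. In the reduction, one very low target rewards uneven usage. Many targets near $L$ confine each round to its own interval. The adversary wants every round at an endpoint of its interval, and the total gas constraint makes this a subset sum problem.

We reduce from Subset Sum [8]. An instance consists of positive integers $w_1,\dots,w_d$, with $d\ge2$ and sum $W$, and an integer $0\le S\le W$. Set

$$
n=d+1,\quad D=nW,\quad K=4n^3D^2,\quad L=20n^2D^2K,\quad\eta=\frac1{40n^3L^3},
$$

$$
w_n=0,\qquad t_r=L-\sum_{i=r}^dw_i\quad(1\le r\le n),\qquad N=S+\sum_{r=1}^nt_r.
$$

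For $1\le r\le d$, let $\mu_r=L-t_r-w_r/2\in[0,W]$, and define

$$
\gamma_0=\frac Kn,\qquad\gamma_r=\frac{K-\mu_r}{n-r}-1,\qquad c_0=\frac K{n^2}=4nD^2,\qquad c_r=\gamma_r-\gamma_{r-1}.
$$

The mechanism has three kinds of targets.

| Kind | Targets | Weight of each |
|---|---|---|
| low | $1$ | $\eta$ |
| padding | $L-D-1,\dots,L-D-n$ | $\eta c_0/L$ |
| item | $t_r$, for $1\le r\le d$ | $\eta c_r/L$ |

We call $c_0$ or $c_r$ the *coefficient* of the corresponding target.

For $r\ge1$, the coefficient $c_r$ is within $2W$ of $K/((n-r)(n-r+1))$. Consecutive terms of the sequence $K/n^2,\ K/(n(n-1)),\ K/((n-1)(n-2)),\dots$ differ by at least $K/n^3\ge4W$. Hence $c_0\le c_1\le\dots\le c_d$. All padding targets exceed $L/2$ and $c_0>2$, so $a_jT_j=1/A_j$ is strictly increasing in $j$.

The coefficients sum to $\gamma_d\le K$, and every padding or item target is within $2D$ of $L$. So $\phi(L)\le\eta(L+2DK/L)\le2\eta L$, which gives $\tau<10^{-9}$.

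Since $0\le nL-N\le D$, every feasible strategy has $g_i\ge L-D$ for all $i$. Writing $c_T$ for the coefficient of target $T$, define

$$
Q(G)=\sum_{i=1}^ng_iz_i^{\rm low}+\sum_{T>1}c_T\sum_{i=1}^nz_i^T.
$$

**Proposition 3.** There is a rational $Q^*$, computable in polynomial time, with the following properties. If some subset of the $w_r$ sums to $S$, then some feasible strategy has $Q=Q^*$. Otherwise every feasible strategy has $Q\ge Q^*+1/2$.

*Proof.* Below, "const" denotes an explicit quantity that does not depend on the feasible strategy.

The low and padding backlogs are never truncated. The low target contributes

$$
\sum_ig_i\big(C_{i-1}-(i-1)\big)=\text{const}-\tfrac12\sum_rg_r^2+\sum_r(n-r)g_r.
$$

Each padding target has $\sum_iz_i^T=\text{const}+\sum_r(n-r)g_r$. For an item target, (1) gives

$$
z^{t_j}_{i+1}\ge\sum_{r=j}^i(g_r-t_j)\qquad(1\le i\le d),\tag{3}
$$

where an empty sum is zero. Let the integer $\sigma_j\ge0$ be the total slack in these $d$ inequalities. Then $\sum_iz^{t_j}_i=\text{const}+\sum_{r\ge j}(n-r)g_r+\sigma_j$.

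Adding the contributions, the linear coefficient of $g_r$, for $r\le d$, is $(n-r)(1+\gamma_r)=K-\mu_r$. Substitute $g_r=t_r+x_r$. Since $K-\mu_r-t_r=K-L+w_r/2$ and $\sum_{r=1}^nx_r=S$, we get

$$
Q=Q^*+\tfrac12\sum_{r=1}^nx_r(w_r-x_r)-Kx_n+\sum_{j=1}^dc_j\sigma_j\tag{4}
$$

for an explicit constant $Q^*$.

We have $x_n\le0$ and $|x_r|\le D$, so the quadratic term is at least $-nD^2$. If $x_n<0$ or some $\sigma_j>0$, it follows that $Q\ge Q^*+3nD^2$.

Next, all $\sigma_j$ vanish exactly when $0\le x_r\le w_r$ for every $r\le d$:

- If $x_r<0$, then (3) is strict for $i=j=r$.
- If $x_r>w_r$, then $r<d$ and $g_r>t_{r+1}$, so (3) is strict for $i=r$ and $j=r+1$.
- If $0\le x_r\le w_r$ for all $r\le d$, then $g_r\le t_j$ for $r<j$ and $g_r\ge t_j$ for $j\le r\le d$. So (3) always holds with equality.

It remains to consider strategies with $x_n=0$ and $0\le x_r\le w_r$. For these, (4) equals $Q^*$ if every $x_r\in\{0,w_r\}$, and is at least $Q^*+1/2$ otherwise. The first alternative is possible exactly when a subset sums to $S$. ∎

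*Proof of Theorem 5.1.* Fix a feasible strategy. The quantity $\eta^{-1}\sum_ig_i\ln p_i$ is obtained from $Q$ by multiplying each $z_i^T$ with $T>1$ by $g_i/L$. These backlogs are at most $2nD$, so

$$
0\le Q-\eta^{-1}\sum_ig_i\ln p_i\le K\cdot n\cdot\frac DL\cdot2nD=\frac1{10}.
$$

Also $0\le\ln p_i\le n\phi(L)\le2nL\eta\le1$. Since $0\le e^y-1-y\le y^2$ on $[0,1]$,

$$
0\le\mathrm{Rev}(G)-N-\sum_ig_i\ln p_i\le nL(2nL\eta)^2=\frac\eta{10}.
$$

Therefore $|\mathrm{Rev}(G)-N-\eta Q|\le\eta/10$. Take $B=N+\eta(Q^*+1/4)$. By Proposition 3, $\mathrm{OPT}<B$ if and only if a subset sums to $S$. All numbers in the construction have polynomial length. ∎

## 6 The Two Target Mechanism with a Slow Lower Target

Let $k=2$. Write $T=T_1$ and $H=T_2$, and denote the two backlogs by $\ell_i$ and $h_i$. By (1), $\ell_i\ge h_i$. Put

$$
q=\lfloor L/H\rfloor,\qquad P=qH,\qquad w=P+H-L>0,
$$

$$
\nu=\frac T{H-T},\qquad\alpha=a_1\frac{H-T}H,\qquad J=2L+\frac{6L(L-P)}{\nu w}.
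$$

**Definition 2.** A *pulse* of length $m\in\{1,\dots,q\}$ is a round with usage in $((m-1)H+T,\ mH]$, followed by $m-1$ idle rounds. It is *full* if its usage is $P$. A *train* consists of some rounds of usage $T$, then at most one pulse, then some full pulses. A *pulse strategy* consists of a train, then at most one round with usage in $[T,L]$, then some rounds of usage $L$. Any of these parts may be empty.

**Theorem 6.1.** Suppose that $N\ge nT$ and

$$
a_2w\ge6(q+1)a_1L,\qquad a_1J\le\tfrac1{10}.\tag{5}
$$

Then some feasible pulse strategy $G_P$ satisfies

$$
\mathrm{Rev}(G_P)\le(1+4\alpha^2L^2)\,\mathrm{OPT}+2\alpha J^2.
$$

With the other parameters fixed, (5) holds for all sufficiently large $A_1$.

To see why pulses help, start with $h=0$ and compare a full pulse with $q$ rounds of usage $H$. They use the same gas and reach the same state. The steady rounds cost more by the factor

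$$
\frac1q\sum_{i=0}^{q-1}e^{i\alpha H}\ge e^{(q-1)\alpha H/2}.
$$

So when $L\ge2H$, pulses give a relative saving of first order in $\alpha$. The theorem bounds any further relative saving by a second-order term, apart from the additive constant.

The proof uses a potential function. Define

$$
v_i=\frac{H\ell_i-Th_i}{H-T}\ge0,\qquad\omega_i=[H-h_i-g_i]_+,\qquad\beta=a_2+\frac{a_1T}H.
$$

Thus $\omega_i$ is the part of the high target left unused in round $i$. Substitution gives

$$
p_i=e^{\alpha v_i+\beta h_i},\qquad v_{i+1}=v_i+g_i-\nu\omega_i\quad\text{whenever }v_{i+1}>0.\tag{6}
$$

In particular, $v_{i+1}\le v_i+g_i$ always holds.

The *surcharge* of a sequence is $E(G)=\mathrm{Rev}(G)-|G|=\sum_ig_i(p_i-1)$. We compare it with the convex function

$$
V(v)=\gamma(e^{\alpha v}-1)-v,\qquad\text{where }\gamma=\frac P{e^{\alpha P}-1}.
$$

The function $(e^{\alpha g}-1)/g=\alpha\int_0^1e^{\alpha gt}dt$ has logarithmic derivative in $[0,\alpha]$. Hence $e^{-\alpha P}\le\alpha\gamma\le1$, and

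$$
\gamma(e^{\alpha g}-1)\le g\,e^{\alpha[g-P]_+}\quad(g\ge0),\qquad V'(v)\ge e^{\alpha(v-P)}-1.\tag{7}
$$

It also follows that $V(v)\le\alpha v^2$ on $[0,1/\alpha]$ and $V(v)\ge-\alpha P^2$ on $[0,P]$.

**Lemma 5.** For integers $s\ge0$ and $0\le\ell\le s(H-T)$, there is a train of length $s$ and gas $sT+\ell$ that ends with backlogs $(\ell,0)$. Its surcharge is non-decreasing in $\ell$ and is at most $V((1+\nu)\ell)+\alpha L^2$.

*Proof.* Let $\Delta=q(H-T)$, and write $\ell=f\Delta+\ell_0$ with $f$ an integer and $0\le\ell_0<\Delta$. If $\ell_0>0$, use a pulse of length $m=\lceil\ell_0/(H-T)\rceil$ and usage $\ell_0+mT$. Then use $f$ full pulses. This takes $\lceil\ell/(H-T)\rceil\le s$ rounds, and we pad at the front with rounds of usage $T$.

Only the full pulses can pay a surcharge. It totals $\sum_{i=1}^fP(e^{a_1(\ell-i\Delta)}-1)$, which is non-decreasing in $\ell$. We have $a_1=(1+\nu)\alpha$, $(1+\nu)\Delta=P$ and $V(v+P)-V(v)=P(e^{\alpha v}-1)$. So the sum telescopes to $V((1+\nu)\ell)-V((1+\nu)\ell_0)$. Finally, $(1+\nu)\ell_0\in[0,P]$. ∎

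The lower bound is the main step. A round can beat the potential only by using more than $P$ gas. We show that the adversary then loses its gain, either by buying gas while the high backlog is positive or by leaving part of the high target unused.

**Proposition 4.** Assume (5). Every sequence $G$ of length $t$ satisfies, with $v=v_{t+1}$,

$$
E(G)\ge V(v)-\alpha J^2-\alpha L^2e^{\alpha v}.
$$

*Proof.* If $v\le J$, the right side is negative. Otherwise, let $s$ be the least index such that $v_i>J-L$ for all $s\le i\le t+1$. Then $s\ge2$ and $v_s\le J$, so $V(v_s)\le\alpha J^2$.

For $s\le i\le t$, put $r_i=[g_i-P]_+$ and

$$
S_i=\beta h_ig_ie^{\alpha v_i},\qquad W_i=\nu\omega_i\big(e^{\alpha(v_{i+1}-P)}-1\big),\qquad D_i=\alpha r_ig_ie^{\alpha(v_i+r_i)}.
$$

All three are non-negative. By (6) and (7),

$$
g_i(p_i-1)-\big(V(v_i+g_i)-V(v_i)\big)\ge g_ie^{\alpha v_i}\big(e^{\beta h_i}-e^{\alpha r_i}\big)\ge S_i-D_i.
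$$

Convexity and (7) give $V(v_i+g_i)-V(v_{i+1})\ge W_i$. Summing, and discarding the non-negative surcharge before round $s$,

$$
E(G)\ge V(v)-\alpha J^2+\sum_{i=s}^t(S_i+W_i-D_i).\tag{8}
$$

Consider a round $i$ with $s\le i\le t-q$ and $r_i>0$. For $i<i'\le i+q$ we have $h_{i'}\ge g_i-qH=r_i$. Hence $\omega_i=\dots=\omega_{i+q-1}=0$, and $v_{i'}\ge v_i+g_i$ for these $i'$. Put $X=g_{i+1}+\dots+g_{i+q}$. Then $h_{i+q}+g_{i+q}=h_i+r_i+X$, so

$$
h_i+X+\omega_{i+q}\ge H-r_i\ge w.
$$

One of the three terms on the left is at least $w/3$. Note also that (5) gives $\beta w/3\ge2(q+1)\alpha L$.

**Case $h_i\ge w/3$.** Since $r_i\le L$ and $e^{\alpha r_i}\le2$, we have $S_i\ge(q+1)D_i$.

**Case $X\ge w/3$.** We have $S_{i+1}+\dots+S_{i+q}\ge\beta r_iXe^{\alpha(v_i+r_i)}\ge(q+1)D_i$.

**Case $\omega_{i+q}\ge w/3$.** The number $v_{i+q+1}-P$ is at least $v_i+r_i-\nu H$, and also at least $J-2L$. Using $\alpha\nu H=a_1T$ and $a_1J\le1/10$,

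$$
\begin{aligned}
W_{i+q}&\ge\frac{\nu w}3\,e^{\alpha(v_i+r_i)}e^{-a_1T}\big(1-e^{-\alpha(J-2L)}\big)\\
&\ge\frac{\nu w}6\,\alpha(J-2L)\,e^{\alpha(v_i+r_i)}
=\alpha L(L-P)\,e^{\alpha(v_i+r_i)}\ge D_i.
\end{aligned}
$$

In every case,

$$
D_i\le\frac{S_i+\dots+S_{i+q}}{q+1}+W_{i+q}.
$$

Each $S_{i'}$ occurs in at most $q+1$ of these inequalities, and each $W_{i'}$ in at most one. So the positive terms in (8) cover all $D_i$ with $i\le t-q$.

If $i>t-q$ and $r_i>0$, then $\omega_i=\dots=\omega_t=0$, so $v\ge v_i+g_i$. Hence $D_i\le\alpha HLe^{\alpha v}$. There are at most $q$ such rounds, and $qH\le L$. ∎

**Lemma 6.** Let $G$ be optimal, and let $t$ be its last round with $g_t<L$, or $t=0$ if there is none. Then $h_{t+1}<L-H$.

*Proof.* Suppose not. Then $t\ge1$ and $h_t=h_{t+1}+H-g_t\ge L-g_t>0$. Let $i$ be the last round before $t$ with $g_i>0$. Put $y=g_i+g_t$ and $x_0=[y-L]_+$.

For $x_0\le x\le g_i$, replace $(g_i,g_t)$ by $(x,y-x)$. The amount moved is at most $L-g_t\le h_t$. Both backlogs are at least $h_t$ in rounds $i+1,\dots,t$. So they fall by exactly the amount moved in those rounds, and are unchanged afterwards.

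Put $\lambda=a_1+a_2$ and $\rho=e^{-(t-i)(a_1T+a_2H)}<1$. The rounds strictly between $i$ and $t$ are idle. Rounds $i$ and $t$ together pay $p_i$ times

$$
x+(y-x)\rho e^{\lambda x}=\rho y+(1-\rho)x+\rho\,x(y-x)\,\frac{e^{\lambda x}-1}x,
$$

where the last fraction is read as $\lambda$ at $x=0$. Since $x_0<g_i\le y-x_0$, neither $x(y-x)$ nor the fraction is larger at $x_0$ than at $g_i$. The term $(1-\rho)x$ is strictly smaller. This contradicts optimality. ∎

*Proof of Theorem 6.1.* Take $G$ and $t$ as in Lemma 6, and let $\ell,h,v$ be the values after round $t$. We replace the first $t$ rounds without changing this state. The difference between the backlogs grows by at most $H-T$ per round, so $\ell-h\le t(H-T)$.

If $h=0$, use the train of Lemma 5 with parameters $(t,\ell)$. Its surcharge is at most $V(v)+\alpha L^2$.

If $h>0$, neither backlog was truncated in round $t$, so $\ell'=\ell-h-(H-T)\ge0$. Use the train with parameters $(t-1,\ell')$, followed by one round of usage $x=H+h<L$. This reaches the state $(\ell,h)$, and $v'=(1+\nu)\ell'$ equals $v-x$. By convexity and (7),

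$$
V(v)-V(v')\ge x\big(e^{\alpha(v'-P)}-1\big)\ge x(e^{\alpha v'}-1)-\alpha L^2e^{\alpha v}.
$$

In both cases the new first $t$ rounds have surcharge at most $V(v)+2\alpha L^2e^{\alpha v}$. Their gas is $tT+\ell$, which is at least $C_t$ by (1). Append the remaining rounds of $G$, all of usage $L$, whose prices are unchanged. By Proposition 4, the result is a pulse strategy with gas at least $N$ and surcharge at most

$$
E(G)+\alpha J^2+3\alpha L^2e^{\alpha v}.
$$

Now remove excess gas one unit at a time. While the train ends with a positive low backlog, lower its second parameter by one. After that, remove a unit from the first round with usage above $T$. Each step preserves the form of the strategy. By Lemma 5 and Observation 1, it does not increase the surcharge. Since $N\ge nT$, we reach a feasible pulse strategy $G_P$ with

$$
\mathrm{Rev}(G_P)\le\mathrm{OPT}+\alpha J^2+3\alpha L^2e^{\alpha v}.
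$$

Finally, along $G$ we have $e^{\alpha v_{i+1}}-e^{\alpha v_i}\le\alpha e^{\alpha L}g_ip_i$ by (6). Summing gives $e^{\alpha v}\le1+\alpha e^{\alpha L}\mathrm{OPT}$. The theorem follows from $3e^{\alpha L}\le4$ and $3L^2\le J^2$. ∎

The strategy $G_P$ is determined by its number of final $L$-rounds and its optional transition round, because the gas constraint then fixes the train. Its revenue is a combination of geometric sums. The best such strategy can therefore be found by a two-parameter search, as for staircases in [4, Section 5.2].

**Example 2.** In Example 1, measuring gas in Mgas, we have

$$
q=3,\quad P=180,\quad w=48,\quad\nu=\tfrac15,\quad J=1824,\quad\alpha L=\tfrac1{5400}.
$$

Condition (5) requires $a_2/a_1\ge96$ and $a_1J\le0.1$. The actual values are $1200$ and about $0.0021$. So for every window and every average usage of at least 10 Mgas, the best pulse strategy costs at most

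$$
(1+1.4\cdot10^{-7})\,\mathrm{OPT}+1.3\cdot10^{-4}\text{ ETH}.
$$

For the 30-day window, using 10 Mgas per round and switching to 60 Mgas for the last 51,840 rounds costs about 903.8 ETH. Hence the best pulse strategy is within 0.0003 ETH of the true minimum. On a sum of this size, the 6.3% guarantee of [4] leaves about 57 ETH undetermined.

## 7 Conclusion

Additional targets do not enlarge the state needed to compute the minimum revenue. Economic security can be certified up to any relative margin in time polynomial in the number of targets, provided that the window length or the ratio $L/T_1$ is polynomially bounded. Exact certification with arbitrarily many targets is coNP-hard. For two targets with a slow lower one, periodic pulses determine the minimum up to an error that is negligible in the Robinhood Chain example.

Two questions remain open. Our hardness proof uses a growing number of targets, so it does not settle the exact complexity for fixed $k\ge2$. Also, we have neither optimized nor implemented the general approximation scheme. An explicit near-optimal family for three or more targets, in the style of Theorem 6.1, would be more convenient for calibrating a chain such as Arbitrum One.
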